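# Weighted Proportional Allocations of Mixed Goods and Chores: Optimal Guarantees from Rankings Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of a mixture of indivisible goods and chores to $n\ge2$ agents with additive valuations and arbitrary entitlements, when only ordinal preferences are known. Vishwa Prakash H.V. and Nimbhorkar proved that allocations that are weighted necessarily proportional up to one item (WSD-PROP1) exist if all items are goods or all are chores. They left the mixed case open.

We determine the optimal guarantee for the mixed case. We give a polynomial-time algorithm whose output is weighted proportional up to $2-2/n$ items under every additive valuation consistent with the rankings. The algorithm is not told which items are goods and which are chores. For almost every entitlement vector, no smaller constant is possible, even if the signs are known and all agents have the same ranking. Thus WSD-PROP1 allocations of mixed items always exist for two agents, and need not exist for three or more.

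We also give a Best-of-Both-Worlds guarantee from rankings alone: a polynomial-time lottery that is ex-ante weighted necessarily proportional and ex-post weighted necessarily proportional up to two items.

**Keywords:** Fair Division, Mixed Manna, Matchings, Proportionality

## 1 Introduction

In the assignment problem, $m$ indivisible items are divided among $n$ agents, each of whom ranks the items. An agent also has an additive valuation, which the algorithm does not see, and an entitlement, which is the fraction of the total value that is due to her. Since valuations are hidden, a fairness guarantee should hold *necessarily*, that is, under all valuations consistent with the rankings.

Exact proportionality is unattainable with indivisible items. Vishwa Prakash H.V. and Nimbhorkar [1] proved that one item is enough to close the gap: a *weighted necessarily proportional up to one item* (WSD-PROP1) allocation exists whenever the items are all goods or all chores. They asked whether this remains true when both kinds are present.

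Mixtures arise, for instance, when a department distributes courses and committee seats, some welcome and some not. They raise two difficulties. A ranking does not say whether a given good compensates for a given chore. Nor does it say where an agent's goods end and her chores begin, so we do not even know whether she wants more items or fewer.

We show that the first difficulty doubles the worst-case error, and that the second costs nothing further.

### 1.1 Our Contributions

A bundle is WSD-PROP[$\lambda$] if, under every consistent valuation, its owner can reach her share by adding and removing at most $\lambda$ items in total, where fractions of items are allowed. The case $\lambda=1$ is WSD-PROP1. All results concern additive valuations and $n\ge 2$ agents with positive entitlements.

- **Existence.** From rankings alone, we compute a sequencible WSD-PROP[$2-2/n$] allocation in polynomial time. More generally, we can meet any individual tolerances $\lambda_i\in[1,2]$ with $\sum_i\lambda_i\ge 2n-2$ (Theorem 3.5).

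- **Optimality.** If the entitlements are linearly independent over $\mathbb Q$, the condition $\sum_i\lambda_i\ge2n-2$ is necessary for a guarantee over all instances, even with known signs (Theorem 6.2). Hence the question of [1] has a positive answer for $n=2$ and a negative answer for every $n\ge3$. Appendix B.1 gives a counterexample with three agents and 24 items.

- **Optimization.** Given rankings alone and fixed bundle sizes, the allocations that meet given tolerances correspond to the perfect matchings of a bipartite graph. For tolerances at most 2, we can therefore optimize a linear objective in time $5^n$ times a polynomial (Section 4).

- **Best of both worlds.** From rankings alone, we compute a lottery that is ex-ante weighted necessarily proportional and ex-post WSD-PROP[2] (Theorem 5.2). No smaller constant works for all $n$. The ex-ante property is weaker than the envy-freeness that [1] obtains for items of a single sign.

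The optimal worst-case values of $\lambda$ are as follows.

| Setting | Bound from [1] | Optimal value |
|---|---|---|
| Only goods, or only chores | $1$ | $1-1/n$ |
| Mixed items, signs known | left open | $2-2/n$ |
| Mixed items, rankings alone | not considered | $2-2/n$ |

The main part treats the last row and the lower bounds. Upper bounds with known signs need only standard methods and are given in Appendix A.

### 1.2 Related Work

Pruhs and Woeginger [2] and Aziz et al. [3] expressed necessary proportionality as a matching problem. The slot graph of [1] extends this idea to WSD-PROP1, and we adapt that graph. Chakraborty, Schmidt-Kraepelin and Suksompong [4] characterized fair picking sequences for goods by conditions on prefixes. For goods, the constant $1-1/n$ also follows by summing the WEF$(1/n,1-1/n)$ inequalities of Chakraborty, Segal-Halevi and Suksompong [5], so we do not claim it as new. Reversed picking sequences for chores appear in [6, 7].

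For mixed items, Aziz et al. [8] obtained envy-freeness up to one item under equal entitlements by double round-robin. Garg and Sharma [9] obtained weighted envy-freeness up to one transfer. Both methods need the signs. With cardinal values, Aziz, Moulin and Sandomirskiy [10] achieved weighted PROP1 together with Pareto optimality. In 2026, Teh [11] and Lin et al. [12] established weighted envy-freeness up to one item, and Garg, Sharma and Wu [13] combined weighted PROP1 with tight subsidies. Best-of-both-worlds lotteries for mixed items appear in [12, 14]. The allocations in [10–14] depend on cardinal values. Theorem 6.2 shows that rankings and signs do not suffice for weighted PROP1.

The closest tools that need no signs are Tijdeman's chairman assignment theorem [15] and the rounding theorem of Budish et al. [16]. They keep each agent within one item of her quota on every prefix of her ranking. By Lemma 3.1, this gives $\lambda<3$. A better analysis cannot bring this down to our bound. Appendix B.2 shows that any rule that is WSD-PROP1 when all items are read as goods, or as chores, has worst-case $\lambda\ge 3-3/\sqrt n$ when $n$ is a square.

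## 2 Preliminaries

Let $A=\{a_1,\dots,a_n\}$ be the agents, with $n\ge2$, and let $B$ be a set of $m$ items. Agent $a_i$ has entitlement $\alpha_i>0$, where $\sum_i\alpha_i=1$. Her ranking is a bijection $\pi_i:[m]\to B$, which always lists the items from best to worst. Ties may be broken arbitrarily. An *allocation* $X=\langle X_1,\dots,X_n\rangle$ is a partition of $B$. Statements about running time assume rational input.

**Cardinal Valuations:** Valuations are additive, and item values may have either sign. In an *unsigned instance*, the set $\mathscr U_i$ of valuations consistent with $a_i$'s report contains all $v$ with
$$v(\pi_i(1))\ge\dots\ge v(\pi_i(m)).$$
In a *signed instance*, $a_i$ also reports a *cut* $g_i\in\{0,\dots,m\}$. Then $\mathscr U_i$ is restricted to valuations that are nonnegative on her first $g_i$ items (her goods) and nonpositive on the rest (her chores). The two settings of [1] are $g_i=m$ for all $i$, and $g_i=0$ for all $i$.

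**Deficits:** Given a bundle $X_i$, the *deficit* of $a_i$ at rank $k\in\{0,\dots,m\}$ is
$$D_i(k)=k\alpha_i-\bigl|X_i\cap\{\pi_i(1),\dots,\pi_i(k)\}\bigr|.$$

### 2.1 Fairness and Efficiency Notions

**Definition 2.1 (WSD-PROP[$\lambda$]).** Let $\lambda\ge0$. A bundle $X_i$ is *WSD-PROP[$\lambda$]* for $a_i$ if, for each $v\in\mathscr U_i$, there is a fractional bundle $y\in[0,1]^B$ with
$$\|y-\mathbf 1_{X_i}\|_1\le\lambda\qquad\text{and}\qquad \sum_{b\in B} y_b\,v(b)\ge\alpha_i v(B).$$
The least such $\lambda$ is the *loss* $L_i$ of $a_i$. An allocation is WSD-PROP[$\lambda$] if every $L_i$ is at most $\lambda$.

For integer $\lambda$, the best choice of $y$ is integral. So WSD-PROP[1] is the usual WSD-PROP1: adding one good or removing one chore suffices.

**Definition 2.2.** A lottery over allocations is *ex-ante WSD-PROP* if $\mathbb E[v(X_i)]\ge\alpha_iv(B)$ for all $i$ and all $v\in\mathscr U_i$. It has a property *ex-post* if every allocation in its support has that property.

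**Definition 2.3 (SEQ).** A *picking sequence* is a list of $m$ agents who, in turn, take their highest-ranked remaining item. An allocation that arises in this way is *sequencible*.

Let $N_i(k)$ be the number of turns of $a_i$ among the first $k$. The item taken at turn $p$ has rank at most $p$ for the agent who takes it. Therefore
$$D_i(k)\le k\alpha_i-N_i(k),\quad\text{with equality for }k=m. \tag{1}$$

## 3 Existence and Computation of WSD-PROP[$2-2/n$] Allocations via Matchings

We first express the loss of a bundle through its deficits. This leads to a bipartite graph for each choice of bundle sizes. We then choose the sizes so that the graph has a perfect matching.

**Lemma 3.1.** *In an unsigned instance,*
$$L_i=2\max_{0\le k\le m}D_i(k)-D_i(m). \tag{2}$$
*In a signed instance,*
$$L_i=\max_{0\le k\le g_i}D_i(k)+\max_{g_i\le k\le m}\bigl(D_i(k)-D_i(m)\bigr). \tag{3}$$

*Proof.* Put $\Delta(v)=\alpha_iv(B)-v(X_i)$, which is linear in $v$. For $0\le k\le k'\le m$, let the *threshold valuation* $u_{k,k'}$ equal $1$ on ranks at most $k$, equal $-1$ on ranks greater than $k'$, and equal $0$ elsewhere. Then
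$$\Delta(u_{k,k'})=D_i(k)+D_i(k')-D_i(m). \tag{4}$$
In an unsigned instance, every $u_{k,k'}$ lies in $\mathscr U_i$. In a signed instance, exactly those with $k\le g_i\le k'$ do. So the claimed value of the loss, call it $L$, is the maximum of $\Delta$ over the threshold valuations in $\mathscr U_i$. The zero valuation $u_{0,m}$ shows that $L\ge0$.

Under a threshold valuation, a change of $\lambda$ items gains at most $\lambda$. Hence $L_i\ge L$.

For the converse, fix $v\in\mathscr U_i$. For $t>0$, let $u^t$ equal $1$ on $P_t=\{b:v(b)>t\}$, equal $-1$ on $Q_t=\{b:v(b)<-t\}$, and equal $0$ elsewhere. Each $u^t$ is a threshold valuation in $\mathscr U_i$, and
$$v=\int_0^\infty u^t\,dt. \tag{5}$$
Call an item a *correction* if it has positive value and lies outside $X_i$, or has negative value and lies in $X_i$. Let $c_1\ge c_2\ge\cdots$ be the absolute values of the corrections, and let $n_t$ count those exceeding $t$. Since $\alpha_iu^t(B)\le|P_t|$,
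$$\Delta(u^t)\le |P_t\setminus X_i|+|Q_t\cap X_i|=n_t .$$
Writing $\beta_j=\min\{1,\max\{0,L-j+1\}\}$, we obtain
$$\Delta(v)\le\int_0^\infty\min\{L,n_t\}\,dt=\sum_j \beta_jc_j .$$
Add or remove, as appropriate, a fraction $\beta_j$ of the $j$th correction. This changes at most $L$ items in total and gains $\sum_j\beta_jc_j\ge\Delta(v)$. Hence $L_i\le L$. ∎

For the rest of this section the instance is unsigned. Fix tolerances $\lambda_i\ge0$ and integer bundle sizes $m_i\ge0$ with $\sum_im_i=m$. Define
$$\delta_i=m\alpha_i-m_i,\qquad \theta_i=\frac{\lambda_i+\delta_i}{2},\qquad r_i(k)=\max\{0,\lceil k\alpha_i-\theta_i\rceil\}.$$
By (2), a bundle of size $m_i$ has loss at most $\lambda_i$ if and only if it contains at least $r_i(k)$ of the $k$ best items of $a_i$, for every $k\in\{0,\dots,m\}$.

Taking $k=0$ and $k=m$ in (2) gives $L_i\ge|\delta_i|$. We therefore consider only *admissible* sizes, for which $|\delta_i|\le\lambda_i$ for all $i$. These satisfy $\theta_i\ge\max\{0,\delta_i\}$, so $r_i(0)=0$ and $r_i(m)\le m_i$. The *allocation graph* $G=(S\cup B,E)$ is built as follows.

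- Agent $a_i$ has $m_i$ *slots* $s_{i,1},\dots,s_{i,m_i}$ in $S$.
- The *deadline* of $s_{i,\ell}$ is the least $k\in[m]$ with $r_i(k)\ge\ell$, or $m$ if there is none.
- A slot of $a_i$ is adjacent to each item whose rank in $\pi_i$ is at most the slot's deadline.

**Proposition 3.2.** *An allocation with admissible sizes $m_1,\dots,m_n$ satisfies $L_i\le\lambda_i$ for all $i$ if and only if it is induced by a perfect matching of $G$.*

*Proof.* The first $r_i(k)$ slots of $a_i$ have deadlines at most $k$. So a perfect matching gives her at least $r_i(k)$ of her $k$ best items. Conversely, if her bundle meets all these demands, then its $\ell$th best item is adjacent to $s_{i,\ell}$. ∎

The next lemma is the usual earliest-deadline-first argument.

**Lemma 3.3.** *Suppose that*
$$\sum_i r_i(k)\le k\qquad\text{for all }k\in[m]. \tag{6}$$
*List the slots by nondecreasing deadline and replace each slot by its owner. The resulting picking sequence satisfies $N_i(k)\ge r_i(k)$ for all $i,k$, and it produces a perfect matching of $G$.*

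*Proof.* For $d<m$, exactly $\sum_ir_i(d)\le d$ slots have deadline at most $d$. So the slot in position $p$ has deadline at least $p$. It follows that all slots with deadline at most $k$ lie in the first $k$ positions. It also follows that the item picked at turn $p$, which has rank at most $p$, is adjacent to the $p$th slot. ∎

**Lemma 3.4.** *Let $k\ge1$ be an integer. If $\vartheta\in\mathbb R^n$ satisfies $\sum_i\vartheta_i\ge n-1$ and $\vartheta_i<1+k\alpha_i$ for all $i$, then*
$$\sum_i\max\{0,\lceil k\alpha_i-\vartheta_i\rceil\}\le k.$$

*Proof.* Every ceiling is nonnegative. Their sum is an integer strictly less than $\sum_i(k\alpha_i-\vartheta_i+1)\le k+1$. ∎

If $\sum_i\lambda_i\ge2n-2$, then $\sum_i\theta_i\ge n-1$ for any choice of sizes. The obstacle is the second hypothesis of Lemma 3.4, which can fail for an agent with a small entitlement whose quota $m\alpha_i$ is rounded down. We choose the sizes so that, whenever this happens, the agents who were rounded up have no demand yet. For equal tolerances, the rule is to round up the agents with the smallest entitlements, regardless of the size of their remainders.

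**Theorem 3.5.** *Let $\lambda_1,\dots,\lambda_n\in[1,2]$ satisfy $\sum_i\lambda_i\ge2n-2$. Every unsigned instance has a sequencible allocation in which, for each $i$, the bundle $X_i$ is WSD-PROP[$\lambda_i$] and $|X_i|\in\{\lfloor m\alpha_i\rfloor,\lceil m\alpha_i\rceil\}$. In particular, a WSD-PROP[$2-2/n$] allocation always exists.*

*Proof.* Call $a_i$ a *candidate* if $m\alpha_i$ is not an integer. The integer $R=m-\sum_i\lfloor m\alpha_i\rfloor$ is the sum of the fractional parts of the quotas, so there are at least $R$ candidates. Choose the $R$ candidates with the largest values of
$$\tau_i=\frac{\lambda_i-1}{2\alpha_i},$$
breaking ties arbitrarily. Set $m_i=\lceil m\alpha_i\rceil$ for the chosen agents and $m_i=\lfloor m\alpha_i\rfloor$ for the others. Then $\sum_i\delta_i=0$ and $|\delta_i|<1\le\lambda_i$. So the sizes are admissible and $\sum_i\theta_i\ge n-1$.

By Proposition 3.2 and Lemma 3.3, it remains to prove (6). Fix $k\in[m]$.

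*Case 1: $\theta_i<1+k\alpha_i$ for all $i$.* Apply Lemma 3.4 with $\vartheta=\theta$.

*Case 2: $\theta_j\ge1+k\alpha_j$ for some $j$.* Then
$$0<2k\alpha_j\le\lambda_j+\delta_j-2 .$$
Since $\lambda_j\le2$, we get $\delta_j>0$. So $a_j$ is a candidate who was not chosen. Since $\delta_j<1$, the same inequality gives $k<\tau_j$.

A chosen agent $a_i$ has $\tau_i\ge\tau_j>k$ and $\delta_i>-1$. Therefore
$$k\alpha_i<\frac{\lambda_i-1}{2}<\theta_i,$$
and $r_i(k)=0$. An agent who was not chosen has $\delta_i\ge0$, so $\theta_i\ge\lambda_i/2$. Thus every agent satisfies
$$r_i(k)\le\max\{0,\lceil k\alpha_i-\lambda_i/2\rceil\}.$$
The numbers $\vartheta_i=\lambda_i/2$ are at most $1$ and sum to at least $n-1$. Lemma 3.4 now gives (6). ∎

The deadline of $s_{i,\ell}$ is $\min\{m,\lfloor(\ell-1+\theta_i)/\alpha_i\rfloor+1\}$. So the allocation is computed with $O(n\log n+nm)$ arithmetic operations. The picking sequence itself does not depend on the rankings.

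Taking two tolerances equal to $1$ and the rest equal to $2$ gives the following.

**Corollary 3.6.** *In an unsigned instance, any two prescribed agents can be given WSD-PROP1 bundles while all others get WSD-PROP[2] bundles. For two agents, a WSD-PROP1 allocation always exists.*

Reporting a cut only shrinks $\mathscr U_i$, so these guarantees also hold for signed instances.

## 4 Optimizing Over Allocations

Suppose that giving item $b$ to $a_i$ has a cost $c_i(b)$, unrelated to her preferences. Because Proposition 3.2 is an equivalence, the optimization method of [1] applies once the sizes are fixed.

**Proposition 4.1.** *Given an unsigned instance and tolerances $\lambda_i\in[0,2]$, we can find a cheapest allocation with $L_i\le\lambda_i$ for all $i$, or decide that there is none, in time $5^n$ times a polynomial in the input size.*

*Proof.* An admissible $m_i$ is an integer within distance $2$ of $m\alpha_i$, so it takes at most five values. For each admissible size vector, compute a minimum-cost perfect matching of $G$, where the edge $(s_{i,\ell},b)$ costs $c_i(b)$. Return the cheapest matching found, if any. ∎

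## 5 Best of Both Worlds

We now ask for exact proportionality in expectation. By (1) and (2), a picking sequence guarantees
$$L_i\le\max_{0\le k\le m}\Bigl[(2k-m)\alpha_i-\bigl(2N_i(k)-N_i(m)\bigr)\Bigr]. \tag{7}$$
The term $2N_i(k)-N_i(m)$ is the number of turns of $a_i$ up to time $k$ minus the number after it. In a palindrome, all these turns cancel except those in a central block. We therefore build a random palindrome whose central blocks are nearly proportional.

We start from a known fact, which follows from [16]. The proof below uses the interval construction of [1].

**Lemma 5.1.** *We can compute in polynomial time a distribution over words $z\in A^m$ such that $\Pr[z_t=a_i]=\alpha_i$ for all $i,t$. In every word of its support, $a_i$ occurs $\lfloor t\alpha_i\rfloor$ or $\lceil t\alpha_i\rceil$ times among the first $t$ letters.*

*Proof.* For $1\le \ell\le\lceil m\alpha_i\rceil$, let $I^i_\ell=[(\ell-1)/\alpha_i,\ell/\alpha_i]\cap[0,m]$. Join position $t$ to $I^i_\ell$ with weight $\alpha_i\,|[t-1,t]\cap I^i_\ell|$. Every position and every untruncated interval has total weight $1$. Add $\sum_i\lceil m\alpha_i\rceil-m$ dummy positions, and spread the missing weight of each truncated interval evenly over them.

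The weights now form a doubly stochastic matrix. By the Birkhoff–von Neumann theorem, such a matrix can be written in polynomial time as a convex combination of permutation matrices. Draw a matching from this combination, and let $z_t$ be the owner of the interval matched to $t$. Then $\Pr[z_t=a_i]=\alpha_i$. Each $I^i_\ell$ with $\ell\le\lfloor t\alpha_i\rfloor$ is matched to one of the first $t$ positions, and no $I^i_\ell$ with $\ell>\lceil t\alpha_i\rceil$ is. ∎

Write $m=e+2h$ with $e\in\{0,1\}$. Steps 3 and 4 below are a standard halving device, of the kind used to round unsplittable flows [17].

**Algorithm 1: Palindromic Lottery**

1. Draw $z$ as in Lemma 5.1.
2. For $j\in[h]$, call the positions $e+2j-1$ and $e+2j$ the *$j$th pair*.
3. Form a multigraph on these $2h$ positions. Join the two positions of each pair. For each agent, join her first and second occurrences among these positions, her third and fourth, and so on.
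4. Properly 2-colour this multigraph, and select one colour by a fair coin. Let $w_j$ be the agent at the selected position of the $j$th pair.
5. Run the picking sequence $w_h,\dots,w_1,z_1,w_1,\dots,w_h$, omitting $z_1$ if $e=0$.

The multigraph is a union of two matchings, so it is bipartite and Step 4 is well defined.

**Theorem 5.2.** *On every unsigned instance, Algorithm 1 is ex-ante WSD-PROP and ex-post WSD-PROP[2] and sequencible. Its lottery can be listed in polynomial time.*

*Proof.* Given $z$, each position of a pair is selected with probability $1/2$. So every turn belongs to $a_i$ with probability $\alpha_i$. By (1), $\mathbb E[D_i(k)]\le0$ for all $k$, and $\mathbb E[D_i(m)]=0$. Equations (4) and (5) then give $\mathbb E[\Delta(v)]\le0$ for every $v\in\mathscr U_i$. This is the ex-ante claim.

Now fix an outcome and $0\le j\le h$. Let $Z_i(j)$ count the turns of $a_i$ in the central block of length $e+2j$. If she occurs $c$ times in the first $j$ pairs, then $\lfloor c/2\rfloor$ or $\lceil c/2\rceil$ of these occurrences are selected. Each selected occurrence gives her two turns in the block. So $Z_i(j)$ differs by at most $1$ from her count in the first $e+2j$ letters of $z$. By Lemma 5.1,
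$$|Z_i(j)-(e+2j)\alpha_i|<2 .$$
Every $k\in\{0,\dots,m\}$ satisfies $2k-m=\pm(e+2j)$ for some such $j$. Since the sequence is a palindrome, $2N_i(k)-N_i(m)=\pm Z_i(j)$ with the same sign. Hence (7) gives $L_i<2$.

Finally, each word in the support of Lemma 5.1 yields at most two sequences. ∎

## 6 Beyond Existence: Lower Bounds

Call the entitlements *generic* if $\alpha_1,\dots,\alpha_n$ are linearly independent over $\mathbb Q$. Equivalently, $1,\alpha_1,\dots,\alpha_{n-1}$ are. Almost every entitlement vector is generic.

We use Kronecker's theorem: for generic entitlements and any $k_0$, the points $(k\alpha_1,\dots,k\alpha_{n-1})$ with integer $k\ge k_0$ are dense in the torus $(\mathbb R/\mathbb Z)^{n-1}$. Density arguments of this kind are classical for the chairman assignment problem; see [15, 18].

**Lemma 6.1.** *For generic entitlements and $\varepsilon>0$, there is an integer $K$ with the following property. Let $s\in\{1,-1\}$, and let real numbers $E_i(k)$ satisfy*
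$$E_i(k)\equiv sk\alpha_i \pmod 1,\qquad \sum_iE_i(k)=0\qquad(k\in[K]).$$
*Then $\sum_i\max_{k\in[K]}E_i(k)\ge n-1-\varepsilon$.*

*Proof.* By Kronecker's theorem and compactness, we can choose $K$ so that every point of the torus is within distance less than $\varepsilon/n^2$, in each coordinate, of $(k\alpha_i)_{i<n}$ for some $k\in[K]$. The negated points have the same property.

Put $\mu_i=\max_kE_i(k)$ and $\gamma=(n-1-\sum_i\mu_i)/n$. Suppose that $\gamma>\varepsilon/n$. The numbers $x_i=\mu_i-1+\gamma$ sum to $-1$. Choose $k\in[K]$ such that, for all $i<n$,
$$E_i(k)\equiv x_i+\eta_i\pmod1\qquad\text{with }|\eta_i|<\varepsilon/n^2 .$$
Set $\eta_n=-\sum_{i<n}\eta_i$. The congruence then holds for $i=n$ too, and $|\eta_i|<\gamma$ for all $i$.

Now $E_i(k)\le\mu_i<x_i+\eta_i+1$, so the congruence forces $E_i(k)\le x_i+\eta_i$. Summing over $i$ gives $0\le-1$, a contradiction. ∎

**Theorem 6.2.** *Let the entitlements be generic and let $\varepsilon>0$.*

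1. *There is a signed instance, with a common ranking and a common cut, in which every allocation has $\sum_iL_i\ge2n-2-2\varepsilon$. The bound also holds for the corresponding unsigned instance.*
2. *There is an instance with only goods, and one with only chores, in which every allocation has $\sum_iL_i\ge n-1-\varepsilon$.*

*Proof.* Take $K$ from Lemma 6.1, a common ranking of $m=2K$ items, and $g_i=K$ for all $i$. Since the ranking is common, every allocation satisfies $\sum_iD_i(k)=0$ for all $k$.

Apply the lemma to $E_i(k)=D_i(k)$ with $s=1$, and to $E_i(k)=D_i(m-k)-D_i(m)$ with $s=-1$. Each of the two terms in (3) then sums over the agents to at least $n-1-\varepsilon$. Discarding the cuts cannot decrease any loss. This proves the first part.

For the second part, use only the $K$ goods or only the $K$ chores. ∎

So, for generic entitlements, tolerances in $[1,2]^n$ can be met in all instances if and only if $\sum_i\lambda_i\ge2n-2$, whether or not the signs are known. Letting $n$ grow shows that no constant below $2$ can replace the one in Theorem 5.2 for all $n$.

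**Corollary 6.3.** *For $n\ge3$, the entitlement vectors for which some signed instance has no WSD-PROP1 allocation form an open set of full measure in the simplex.*

*Proof.* Since $2n-2>n$, Theorem 6.2 places every generic vector in this set. For fixed rankings and cuts there are finitely many allocations, and their losses are continuous in $\alpha$ by (3). So the set is open. ∎

## 7 Conclusion

For mixed goods and chores with arbitrary entitlements, the best worst-case ordinal guarantee is proportionality up to $2-2/n$ items. A picking sequence attains it without knowing any signs. Allowing two items makes room for exact proportionality in expectation.

Two questions remain open. Can the lottery of Theorem 5.2 be made ex-ante weighted necessarily envy-free? What is the complexity of deciding whether a signed instance has a WSD-PROP1 allocation?

## Appendix A: Allocating with Known Signs

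When the cuts are known, the two terms of (3) can be controlled separately. As in [8, 9], we use a forward sequence for goods and a reversed sequence for chores.

**Theorem A.1.** *Let $\theta,\varphi\in[0,1]^n$ each have sum at least $n-1$. In every signed instance, we can compute in polynomial time an allocation in which the two terms of (3) are at most $\theta_i$ and $\varphi_i$, respectively, for every $i$. In particular, instances with only goods or only chores have WSD-PROP[$1-1/n$] allocations.*

*Proof.* Let $C$ be the set of items that are chores for every agent.

*Items outside $C$.* Put $r_i(k)=\max\{0,\lceil k\alpha_i-\theta_i\rceil\}$. Lemma 3.4 gives (6), so we can choose integers $m_i\ge r_i(m)$ with sum $m$. Ordering slots by deadline, as in Lemma 3.3, gives a sequence with $N_i(k)\ge r_i(k)$.

Run this sequence, letting an agent pass when none of her goods remains. Give each leftover item outside $C$ to an agent for whom it is a good. Agent $a_i$ does not pass during the first $g_i$ turns of the sequence. Hence $D_i(k)\le k\alpha_i-r_i(k)\le\theta_i$ for $k\le g_i$. So far, no agent holds any of her own chores.

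*Items in $C$.* Build a list $\sigma_1,\dots,\sigma_{|C|}$ in which $a_i$ occurs at most $\lfloor \ell\alpha_i+\varphi_i\rfloor$ times among the first $\ell$ entries. This can be done greedily, because these bounds are nondecreasing in $\ell$ and their sum exceeds $\ell-1$.

Let the agents pick from $C$ in the reverse of this order. When $\sigma_p$ picks, $p$ items remain, so she ranks at least $p-1$ items below her pick. The pick can therefore be among her $\ell$ worst items only if $p\le\ell$. Thus, for $\ell\le m-g_i$, agent $a_i$ holds at most $\ell\alpha_i+\varphi_i$ of her $\ell$ worst items. Equivalently, $D_i(m-\ell)-D_i(m)\le\varphi_i$.

If all items are goods or all are chores, one term of (3) vanishes. Taking $\theta_i=\varphi_i=1-1/n$ gives the last claim. ∎

## Appendix B: Examples

### B.1 Non-Existence of WSD-PROP1 Allocations for Three Agents

Take entitlements $(1,3,9)/13$ and a common ranking of 12 goods followed by 12 chores. Suppose that a WSD-PROP1 allocation exists. Define the nonnegative integers
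$$P_i=13\max_{0\le k\le12}D_i(k),\qquad Q_i=13\max_{0\le k\le12}\bigl(D_i(24-k)-D_i(24)\bigr).$$
By (3), $P_i+Q_i\le13$ for each $i$.

For $k\in[12]$, the integer vectors $13D(k)$ and $13(D(24-k)-D(24))$ have sum zero. Modulo 13 they equal $k(1,3,9)$ and $-k(1,3,9)$. In both cases the residue vectors $\rho$ run through the cyclic shifts of
$$(1,3,9),\quad(2,6,5),\quad(7,8,11),\quad(4,12,10).$$
An entry that is congruent to $\rho_i$ and is at most 13 either equals $\rho_i$ or is at most $\rho_i-13$. Since the entries sum to zero, each $x\in\{P,Q\}$ satisfies the following.

- **(a)** If $\rho$ is a shift of $(1,3,9)$ or $(2,6,5)$, then $x_i\ge\rho_i$ for at least two indices.
- **(b)** If $\rho$ is a shift of $(7,8,11)$ or $(4,12,10)$, then $x_i\ge\rho_i$ for at least one index.

Suppose that all entries of $P$ and $Q$ are at most 10. By (b) for the shifts of $(7,8,11)$, each of $P$ and $Q$ has two entries that are at least 7. Then $P_i+Q_i\ge14$ for some $i$, which is impossible.

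The conditions are invariant under cyclic shifts and under exchanging $P$ with $Q$. So we may assume $P_1\ge11$, and hence $Q_1\le2$.

Applying (a) to $Q$ with $(3,9,1)$ and $(5,2,6)$ gives $Q_2\ge9$ and $Q_3\ge6$. Thus $P_2\le4$ and $P_3\le7$. Applying (a) to $P$ with $(2,6,5)$ and $(1,3,9)$ gives $P_3\ge5$ and $P_2\ge3$. Therefore $Q\le(2,10,8)$ coordinatewise, which contradicts (b) for $(4,12,10)$.

### B.2 Allocations Designed for a Single Sign Can Lose Almost Three Items

**Proposition B.1.** *Let $n=q^2$ for an integer $q\ge2$, let the entitlements be generic, and let $0<\varepsilon<1/n$. There is an unsigned instance in which every allocation that is WSD-PROP1 when all items are read as goods has $\max_iL_i\ge3-3/q-3\varepsilon$. The same statement holds with chores in place of goods.*

*Proof.* Take $K$ from Lemma 6.1. By Kronecker's theorem, choose $m\ge K$ so that the fractional part $f_i$ of $m\alpha_i$ is within $\varepsilon/n$ of $1/q$ for all $i<n$. Since $n/q$ is an integer, $f_n$ is within $\varepsilon$ of $1/q$. The integer $\sum_if_i$ therefore equals $q$. Give all agents the same ranking of $m$ items.

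Consider an allocation that is WSD-PROP1 for goods, and put $\mu_i=\max_{0\le k\le m}D_i(k)$. Then $\mu_i\le1$ by (3), and $\sum_i\mu_i\ge n-1-\varepsilon$ by Lemma 6.1.

Write $D_i(m)=f_i-t_i$ with $t_i$ an integer. From $D_i(m)\le1$ and $f_i>0$ we get $t_i\ge0$. Also $\sum_it_i=q$. So the set $U=\{i:t_i\ge1\}$ has size $u$ with $1\le u\le q$, and $\sum_{i\in U}\mu_i\ge u-1-\varepsilon$. By (2), the average loss over $U$ is
$$\frac1u\sum_{i\in U}(2\mu_i+t_i-f_i)\ \ge\ 2+\frac{q-2-2\varepsilon}{u}-\frac1q-\varepsilon\ \ge\ 3-\frac3q-3\varepsilon .$$

For chores, let $f_i$ be the fractional part of $-m\alpha_i$ when choosing $m$. Replace $\mu_i$ by $\mu_i'=\mu_i-D_i(m)$, and $D_i(m)$ by $d_i=-D_i(m)$. An allocation that is WSD-PROP1 for chores has $d_i\le\mu'_i\le1$. Moreover, $\sum_i\mu_i'=\sum_i\mu_i$ and $L_i=2\mu_i'-d_i$. The same calculation applies. ∎
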